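# Smooth Graph Models Are Message Passing Networks: Expressivity and Sharp Approximation Rates on Sparse and Dense Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing neural networks (MPNNs) cannot separate graphs that the 1-WL test identifies. This is usually regarded as a defect of one architecture. We show that it follows from smoothness alone, once sparse and dense graphs lie in a common space. Every permutation invariant model that respects node duplication, and has a bounded Lipschitz derivative in the maximum row sum norm uniformly in the graph size, is 1-WL invariant. If the model is smooth on the unit ball of the spectral norm, then an MPNN of depth $L$ approximates it on graphs of all sizes with error $O(L^{-2})$, and this rate is optimal. On graphs of large degree, the assumption on duplication can be dropped. Conversely, every MPNN is a uniform limit of such models. Nothing is assumed about the locality, depth or parameters of the model, so this characterizes message passing without reference to an architecture.

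## 1 Introduction

The expressivity of graph neural networks (GNNs) is commonly measured against the Weisfeiler–Leman (WL) hierarchy. MPNNs have the separation power of 1-WL [16, 19]. This has motivated higher-order networks, spectral encodings, and many other designs that separate more graphs. A useful model should also respond in a controlled way to perturbations of its input, and behave consistently across graph sizes [8, 14]. We ask how much expressivity is compatible with such requirements.

**The graph limit approach.** Amran, Gilat and Levie [1] represent sparse and dense graphs of all sizes as *bounded fiber operators* (bofops). They prove that MPNNs approximate every function of bofop-signals that is continuous in the DIDM-mover's distance, a metric built from the colors of the 1-WL test.

**What previous results leave open.** This distance is tailored to message passing, so the theorem gives no reason why a model of another kind should be continuous in it. The more intrinsic action metric is strictly finer [1]. On dense graphs, there are also transferable networks as powerful as any level of the WL hierarchy [11]. One might therefore expect a similar hierarchy of well-behaved models on bofops.

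**Contribution.** We prove that for smooth models no such hierarchy exists.

- **The 1-WL bound is forced.** A size-consistent model that is smooth in the bofop norm is 1-WL invariant. Without size consistency, separating $n$-node blow-ups of two fixed equivalent graphs requires a smoothness constant of order $\log n$, and this order is sharp (Theorem 4.1).
- **Smooth models are approximately MPNNs.** Under spectral smoothness, depth $L$ achieves the optimal error $\Theta(L^{-2})$. One finite list of MPNNs serves all models and all graph sizes (Theorem 5.1).
- **The description is exact.** Size-consistent spectrally smooth models and MPNNs have the same uniform closure (Theorem 5.2).

### 1.1 Related Work

Iterated degree measures were introduced in [9]. They give universal approximation theorems for MPNNs on graphons [5], graphon-signals [17] and bofop-signals [1]. These theorems assume that the target is continuous in the topology of 1-WL. Here that continuity is the conclusion. Tree counts characterize 1-WL [6, 7], which we use for the converse. Spectral stability of particular networks is studied in [8]. Our size consistency is the compatibility with duplication of [14], where transferability is identified with continuity. To our knowledge, the 1-WL bound has not previously been derived from regularity of the model.

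The proofs draw on ideas from outside graph learning. Wells [18] and Hájek [10] discovered that uniformly smooth functions on the Banach space $c_0$ are very rigid. Lemma B.1 is a quantitative form of their argument, which also inspired Lemma A.1. Lemma A.2 is in the spirit of Leighton's common covering theorem [13]. Lemma B.2 is a direct application of Marcus, Spielman and Srivastava [15]. The rotation in Lemma C.2 adapts Berg's gradual exchange technique [4] to couplings of node sets. Appendix E modifies the Lagrangian form of backpropagation [12].

## 2 Background

### 2.1 Basic Definitions

**Notation.** We use the inner product $\langle u,v\rangle=\frac1n\sum_x u_xv_x$ on $\mathbb R^n$, with norm $\|u\|_2$. For a matrix $A$, the spectral norm is $\|A\|$, the largest absolute row sum is $\|A\|_\infty$, and $\|A\|_{\rm HS}^2=\sum_{x,y}A_{xy}^2$. Symmetric matrices satisfy $\|A\|\le\|A\|_\infty$. All entries of the $n\times n$ matrix $J_n$ equal $1/n$. The letters $C,c$ denote positive absolute constants.

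**Graphs.** Let $\mathcal S_n$ be the set of symmetric $n\times n$ matrices with $\|A\|\le1$. Let $\mathcal B_n\subset\mathcal S_n$ consist of those with nonnegative entries and row sums at most $1$. Fix $d\ge1$. A *signal* is a map $f:[n]\to[-1,1]^d$, and a *graph-signal* is a pair $G=(A,f)$ with $A\in\mathcal B_n$. These are the finite bofop-signals of [1], with the fiber bound scaled to $1$. A graph of maximum degree $\Delta$, sparse or dense, is represented by its adjacency matrix divided by $\Delta$.

The *blow-up* $G^{(s)}=(A\otimes J_s,f\otimes\mathbf 1)$ replaces each node by $s$ copies. It preserves all three matrix norms. We also set
$$w(G)=\frac{1+\|A\|_{\rm HS}^2}{n}.$$
For a graph of maximum degree $\Delta$ represented as above, $w(G)\le2/\Delta$. Moreover, $w(G^{(s)})=w(G)/s$.

**Partitions.** We identify a partition of the nodes with the projection $P$ that averages over its cells. It is *equitable* for $(A,f)$ if $AP=PA$ and $Pf=f$.

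### 2.2 MPNNs and DIDM-Mover's Distance

An MPNN of depth $L$ computes
$$h^{(0)}=\varphi^{(0)}(f),\qquad h^{(l)}=\varphi^{(l)}\big(h^{(l-1)},Ah^{(l-1)}\big),\qquad \Theta(G)=\psi\Big(\frac1n\sum_xh^{(L)}_x\Big).$$
The maps $\varphi^{(l)}$ and $\psi$ are Lipschitz, the $\varphi^{(l)}$ act nodewise, and the output is real.

Put $\mathcal H^0=[-1,1]^d$ and $\mathcal H^{j+1}=\mathcal H^j\times\mathscr M_{\le1}(\mathcal H^j)$, where the measures of mass at most $1$ carry the weak topology. The 1-WL colors of a node are
$$\gamma_0(x)=f(x),\qquad\gamma_{j+1}(x)=\Big(\gamma_j(x),\ \sum_yA_{xy}\delta_{\gamma_j(y)}\Big).$$
The *distribution of iterated degree measures* (DIDM) $\Gamma_L(G)$ is the law of $\gamma_L$ at a uniform node. It is unchanged by blow-ups. Two graph-signals are *1-WL equivalent* if their DIDMs agree for every $L$. We use two facts from [17], also recalled in [1].

- **(F1)** The space $\mathcal H^L$ is compact and metrizable. The DIDM-mover's distance $\rho_L$ metrizes the compact weak topology of the space $\mathcal P(\mathcal H^L)$ of probability measures.
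- **(F2)** Every depth-$L$ MPNN is given by a continuous function on $\mathcal P(\mathcal H^L)$, evaluated at $\Gamma_L(G)$. These functions are uniformly dense in $C(\mathcal P(\mathcal H^L))$.

### 2.3 The Action Metric

The $k$-profile of $(A,f)$ is the set of laws of $(v,Av,f)$ at a uniform node, as $v$ ranges over all maps $[n]\to[-1,1]^k$. The *action metric* $d_M$ [1, 2] is the sum over $k\geq0$ of $2^{-k}$ times the Hausdorff distance between $k$-profiles. Laws are compared in the 1-Wasserstein distance.

## 3 Smooth Graph Models

### 3.1 Basic Definitions

A *model* on $\mathcal K\in\{\mathcal B_n,\mathcal S_n\}$ is any real function $F(A,f)$, of $A\in\mathcal K$ and a signal $f$, that is invariant under relabeling the nodes. For a matrix norm $\|\cdot\|_*$, consider the conditions
$$|F(A,f)-F(B,f)|\le\beta\|A-B\|_*,\tag{S1}$$
$$|\mathbb EF(X,f)-F(\mathbb EX,f)|\le\tfrac\beta2\,\mathbb E\|X-\mathbb EX\|_*^2,\tag{S2}$$
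for all signals $f$, all $A,B\in\mathcal K$, and all random $X\in\mathcal K$ with finitely many values.

By Taylor expansion at $\mathbb EX$, (S2) holds whenever the derivative in $A$ is $\beta$-Lipschitz. It says that unbiased noise in the edge weights biases the output only to second order.

**Definition 3.1.**

1. A model on $\mathcal B_n$ is *bofop $\beta$-smooth* if (S1) and (S2) hold for $\|\cdot\|_\infty$.
2. A model on $\mathcal S_n$ is *spectrally $\beta$-smooth* if (S1) and (S2) hold for $\|\cdot\|$, and also $|F|\le\beta$ and $|F(A,f)-F(A,g)|\le\beta\|f-g\|_2$.
3. A model defined for every $n$ is *size-consistent* if it is unchanged by blow-ups throughout its domain. We call it smooth, in either sense, if one $\beta$ works for all $n$.

Spectral smoothness implies bofop smoothness.

### 3.2 Examples

An MPNN with $C^2$ update and readout functions is size-consistent and bofop smooth. Indeed, its features stay in compact sets independent of $n$, and $(A,h)\mapsto Ah$ is a bounded bilinear map for $\|\cdot\|_\infty$ and the supremum norm. The chain rule then bounds two derivatives.

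The following models exceed 1-WL. Each violates one of our hypotheses.

- **Lipschitz but not smooth.** The positive part of the second largest eigenvalue is size-consistent and 1-Lipschitz. It separates the equivalent graphs $I_2$ and $J_2$.
- **Not size-consistent.** The model $\frac1n\operatorname{tr}A^3$ is spectrally $6$-smooth. It separates two triangles from a hexagon.
- **Smooth on dense graphs only.** The model $\operatorname{tr}A^4$ is size-consistent and separates $I_2/2$ from $J_2/2$. On matrices with entries in $[0,1/n]$ we have $\|A\|_{\rm HS}\le1$, so (S1) and (S2) hold there with $\beta=12$.

Thus the collapse proved below occurs neither among bounded-degree graphs alone nor among graphons alone. It is a property of the unified space of [1].

## 4 Smooth Models and the 1-WL Test

### 4.1 Separation Power of Smooth Models

**Theorem 4.1.** *Let $G,G'$ be 1-WL equivalent graph-signals on $N$ nodes. There is an integer $q=q(N)$ such that, for all $k\ge1$ and $s=q2^k$, every bofop $\beta$-smooth model on $Ns$ nodes satisfies*
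$$|F(G^{(s)})-F(G'^{(s)})|\le\frac{16\beta}{k}.$$
*The order $1/k$ cannot be improved. Consequently, two graph-signals are separated by a size-consistent bofop smooth model if and only if they are separated by 1-WL.*

The proof connects the two blow-ups by $4k$ steps of length $O(1/k)$. Each step adds or removes a term whose average over a large symmetry group is almost zero, so its first-order effect almost vanishes. See Appendix A. All lower bounds are proved in Appendix F.

### 4.2 Smoothness and the Action Metric

At large degrees, continuity in the action metric can replace size consistency.

**Corollary 4.2.** *Let $F$ be bofop $\beta$-smooth at every size and uniformly continuous in $d_M$. If $G_i$ and $G_i'$ are 1-WL equivalent and $w(G_i),w(G_i')\to0$, then $F(G_i)-F(G_i')\to0$.*

## 5 Smooth Models and MPNNs

### 5.1 The Optimal Approximation Rate

The next theorem is our main result. It is stated for $\beta=1$, and the general case follows by scaling.

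**Theorem 5.1.** *For every $L\ge1$ there are a finite set $\mathcal N_L$ of depth-$L$ MPNNs and a number $w_L>0$, depending only on $L$ and $d$, with the following properties.*

1. *For every size-consistent spectrally 1-smooth model $F$, some $\Theta\in\mathcal N_L$ satisfies*
$$|F(G)-\Theta(G)|\le\frac{50}{L^2}\qquad\text{for all graph-signals }G.$$
2. *For every $n$ and every spectrally 1-smooth model $F$ on $n$ nodes, some $\Theta\in\mathcal N_L$ satisfies the same bound for all $n$-node graph-signals with $w(G)\le w_L$.*

*There is $c>0$ such that, for every $L$, both statements fail with $c/L^2$ in place of $50/L^2$, even if all depth-$L$ MPNNs are allowed.*

Part 2 concerns a single graph size. It applies to graphs with no automorphisms, and to graphs whose degree is a large constant while $n$ is arbitrarily large. The proof occupies Appendices B–D.

### 5.2 A Characterization of Message Passing

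**Theorem 5.2.** *A real function on graph-signals is a uniform limit of MPNNs if and only if it is a uniform limit, on graph-signals, of size-consistent spectrally smooth models.*

The depths and the smoothness constants may grow along the approximating sequences. By (F1) and (F2), it follows that the DIDMs of a sequence converge at every depth exactly when all size-consistent spectrally smooth models converge along it. The proof is in Appendix E.

### 5.3 Dependence on the Degree

For regular graphs we can determine how quickly the advantage over 1-WL disappears.

**Theorem 5.3.** *Let $G,G'$ be $\Delta$-regular simple graphs on $n$ nodes, $\Delta\ge32$, with edge weights $1/\Delta$ and the same constant signal. Every spectrally 1-smooth model satisfies*
$$|F(G)-F(G')|\le C/\log\Delta.$$
*For every such $\Delta$, some choice of $n,G,G',F$ attains a difference of at least $c/\log\Delta$.*

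## 6 Theoretical Applications

### 6.1 The Cost of Exceeding 1-WL

Theorem 4.1 applies to any invariant network, including higher-order networks and graph transformers. Suppose that such a network estimates the second largest eigenvalue within $1/3$ on all of $\mathcal B_n$, where $n=2^{k+2}$. Take $G=(I_2,0)$ and $G'=(J_2,0)$, for which the proof gives $q=2$. Then its bofop smoothness constant is at least $k/48$, whatever its architecture.

### 6.2 A Generalization Bound for All Smooth Models

**Corollary 6.1.** *Draw $m$ independent labeled graph-signals from any distribution. Let the loss take values in $[0,1]$ and be 1-Lipschitz in the prediction. For each $L$, with probability at least $1-p$, all size-consistent spectrally 1-smooth models satisfy*
$$|R_{\rm stat}(F)-R_{\rm emp}(F)|\le\frac{100}{L^2}+\sqrt{\frac{\log(2|\mathcal N_L|/p)}{2m}},$$
*where $R_{\rm stat}$ is the expected loss and $R_{\rm emp}$ is the average loss on the sample.*

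*Proof.* Apply Hoeffding's inequality and a union bound to $\mathcal N_L$. Replacing $F$ by its approximant changes each risk by at most $50/L^2$. ∎

## 7 Conclusion

On a space that contains both sparse and dense graphs, symmetry and smoothness lead to color refinement. An architecture that exceeds 1-WL there must give up size consistency or size-independent smoothness. Under spectral smoothness, the DIDM topology and the optimal depth of message passing can both be recovered from these assumptions.

**Limitations.** Theorem 5.1 assumes smoothness on all symmetric contractions, including those with negative entries. An ordinary MPNN need not satisfy this, although it is a uniform limit on graph-signals of models that do. Under bofop smoothness we prove exact 1-WL invariance, but we do not know whether uniform approximation holds across all sizes, even for models that are Lipschitz in the signal. The size of $\mathcal N_L$ and the threshold $w_L$ come from compactness and are not explicit.

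# Appendix

By scaling, we take $\beta=1$ in all upper bounds. We omit the signal from $F(A,f)$ when it is fixed.

## A Smoothness in the Bofop Norm

### A.1 Orbit Partitions

For $0\le j<k$, define symmetric stochastic matrices on the words $\{0,1\}^k$ by
$$R_j=I_2^{\otimes(k-j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes J_2^{\otimes j},\qquad K=\frac1k\sum_{j<k}R_j.$$

**Lemma A.1.** *Let $(B,g)$ be a graph-signal on $V$. Let $\Lambda$ be a group of its automorphisms, with orbit partition $P$. Every bofop 1-smooth model on $V\times\{0,1\}^k$ satisfies*
$$|F(B\otimes K,g\otimes\mathbf 1)-F(PBP\otimes J_{2^k},g\otimes\mathbf 1)|\le4/k.$$

*Proof.* Write $\bar B=PBP$ and $J=J_{2^k}$. The matrices
$$X_j=\frac1k\sum_{i<j}B\otimes R_i+\Big(1-\frac jk\Big)\bar B\otimes J,\qquad0\le j\le k,$$
lie in the domain of $F$ and join $\bar B\otimes J$ to $B\otimes K$.

Fix $j<k$. There are $M=2^{k-j}$ prefixes of length $k-j$. Consider the following random relabeling. For each prefix, apply an independent uniform element of $\Lambda$ to the $V$-coordinate. Then permute the prefixes uniformly. This fixes the signal, $\bar B\otimes J$, and every $B\otimes R_i$ with $i<j$.

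The matrix $R_j$ joins distinct prefixes along a perfect matching, and the mean of the permutation matrices in $\Lambda$ is $P$. Hence the relabeled $B\otimes R_j$ has mean $\bar B\otimes T$, where
$$T=\frac{MJ_M-I_M}{M-1}\otimes J_{2^j},\qquad\|T-J\|_\infty=\frac2M.$$
Let $X$ be the relabeled $X_{j+1}$. Then
$$F(X)=F(X_{j+1}),\qquad \|X-\mathbb EX\|_\infty\le\frac2k,\qquad\|\mathbb EX-X_j\|_\infty\le\frac2{kM}.$$
By (S1) and (S2),
$$|F(X_{j+1})-F(X_j)|\le\frac2{k^2}+\frac2{k2^{k-j}}.$$
Summing over $j$ proves the lemma. ∎

### A.2 Equitable Partitions

**Lemma A.2.** *Let $P$ be equitable for a graph-signal $(A,f)$ on $N$ nodes. Put $m=N!$ and $q=m!$. There is a graph-signal $(B,g)$ on $Nq$ nodes with two groups of automorphisms, whose orbit partitions $P',P''$ satisfy*
$$(P'BP',g)\cong(PAP,f)^{(q)},\qquad(P''BP'',g)\cong(A,f)^{(q)}.$$

*Proof.* Let $V_a$ be the cells, and let $\alpha_{ab}$ be the value of $PAP$ on $V_a\times V_b$. Choose maps $u_a:[m]\to V_a$ with fibers of equal size. If $\alpha_{ab}>0$, equitability shows that
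$$D_{ab}(i,j)=\frac{A_{u_a(i),u_b(j)}}{m\alpha_{ab}}$$
is doubly stochastic. If $\alpha_{ab}=0$, then $A$ vanishes on $V_a\times V_b$, and we put $D_{ab}=J_m$.

By Birkhoff's theorem, there are probability measures $\mu_{ab}$ on $\operatorname{Sym}(m)$ with $\mu_{ab}\{\pi:\pi(i)=j\}=D_{ab}(i,j)$. Since $D_{ba}=D_{ab}^{\top}$, we can arrange that $\mu_{ba}(\pi)=\mu_{ab}(\pi^{-1})$, symmetrizing when $a=b$. On $[N]\times\operatorname{Sym}(m)$, set
$$B_{(x,\sigma),(y,\tau)}=\alpha_{ab}\,\mu_{ab}(\tau\sigma^{-1})\quad(x\in V_a,\ y\in V_b),\qquad g(x,\sigma)=f(x).$$
This matrix is symmetric and nonnegative, and has the row sums of $PAP$.

The group $\operatorname{Sym}(m)$ acts by automorphisms through right multiplication. Its orbit partition $P'$ gives $P'BP'=PAP\otimes J_q$.

Let $P''$ be the orbit partition of the stabilizer of $1$. Its cells are the sets $\{x\}\times\{\sigma:\sigma(1)=i\}$, of size $(m-1)!$. The entries of $P''BP''$ are therefore
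$$\frac{\alpha_{ab}D_{ab}(\sigma(1),\tau(1))}{(m-1)!}=\frac{A_{u_a(\sigma(1)),\,u_b(\tau(1))}}{q}.$$
The map $(x,\sigma)\mapsto u_a(\sigma(1))$, for $x\in V_a$, preserves the signal, and all its fibers have size $q$. This gives the second isomorphism. ∎

### A.3 Proof of Theorem 4.1

On the disjoint union of $G$ and $G'$, the partitions induced by $\gamma_L$ and $\gamma_{L+1}$ coincide for some $L$. The total weight from a node to a class then depends only on the class of the node. Since the DIDMs agree, each class has equally many nodes in $G$ and in $G'$. The two graph-signals thus have equitable partitions with isomorphic quotients $\bar G=(PAP,f)$.

Apply Lemma A.1 to both groups in Lemma A.2. The matrix $B\otimes K$ is the same in the two applications, so $|F(G^{(s)})-F(\bar G^{(s)})|\le8/k$. The same holds for $G'$, which proves the bound.

For a size-consistent model, blow up two equivalent graph-signals to a common size and let $k\to\infty$. Conversely, inequivalent graph-signals are separated by an MPNN, by (F2). Approximating its update and readout functions by $C^2$ functions on compact sets gives a bofop smooth separator. ∎

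### A.4 Proof of Corollary 4.2

We first show that $\sup_s d_M(G,G^{(s)})\to0$ as $w(G)\to0$. Fix $k$. The $k$-profile of $G$ is contained in that of $G^{(s)}$.

In the other direction, let $v:[n]\times[s]\to[-1,1]^k$. Choose independent uniform $\xi_x\in[s]$, and put $u(x)=v(x,\xi_x)$ and $\bar v=\mathbb Eu$. By independence,
$$\mathbb E\|Au-A\bar v\|_2^2\le k\,w(G).$$
The points $(u(x),A\bar v(x),f(x))$ are independent. Their expected empirical law is the profile element defined by $v$. Divide $[-1,1]^{2k+d}$ into finitely many small boxes. The empirical mass of each box has variance at most $1/n\le w(G)$. Hence some realization of $u$ gives a profile element at distance $o(1)$ from that of $v$, uniformly in $v$ and $s$. The cube has diameter $O(k+d)$, so the tail of the series defining $d_M$ is uniformly small. This proves the claim.

By Theorem 4.1, $G_i$ and $G_i'$ have blow-ups on which $F$ differs by at most $1/i$. Uniform continuity finishes the proof. ∎

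## B Equitable Partitions in the Spectral Norm

### B.1 Two Supporting Lemmas

**Lemma B.1** (after [10, 18]). *Let $m\ge2^k$, with $k\geq1$. Suppose $g:[0,1]^m\to\mathbb R$ satisfies (S1) and (S2) with $\beta=1$ for the supremum norm. Then*
$$\Big|\frac1m\sum_ig(e_i)-g(0)\Big|\le\frac5k.$$

*Proof.* Averaging over coordinate permutations, we may assume that $g$ is symmetric. By (S1) we may assume $k\ge6$. Hold the first coordinate at $t\in\{0,1\}$, and start the others at zero. Raise $2^{k-1}$ of them to $1/k$. This changes $g$ by at most $1/k$.

For $j=1,\dots,k-1$, take the $2^{k-j}$ coordinates just raised to $j/k$. Raise half of them by $1/k$ and lower the other half by $1/k$. The old point is the midpoint of the new point and a permutation of it. By (S2), each such step changes $g$ by at most $1/(2k^2)$.

We arrive at a point $(t,z)$ with $|g(t,z)-g(t,0)|\le3/(2k)$. Each of $0,1/k,\dots,(k-2)/k$ occurs in $z$. Starting from $(0,z)$, move one coordinate from $j/k$ to $(j+1)/k$ for each $0\le j\le k-3$, and one from $(k-2)/k$ to $1$, all simultaneously. The result is a permutation of $(1,z)$. Thus $|g(1,z)-g(0,z)|\le2/k$, and $|g(e_1)-g(0)|\le5/k$. ∎

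**Lemma B.2.** *Let $\Pi$ be an orthogonal projection on $\mathbb R^N$ with $\Pi\mathbf 1=0$ and rank at most $\theta(N-1)$. For every $m$ there are permutation matrices $\pi_1,\dots,\pi_m$ with*
$$\Big\|\sum_i\pi_i\Pi\pi_i^\top\Big\|\le(1+\sqrt{m\theta})^2.$$

*Proof.* For a real-rooted polynomial $p$ of degree $r$, let $\mathcal G_p=p'/(rp)$. For $u>0$, let $\mathcal K_p(u)$ be the largest solution of $\mathcal G_p(x)=u$. It exceeds all roots of $p$. Write $xp(x)$ for the characteristic polynomial of $\Pi$, and $\boxplus$ for finite free additive convolution, which is bilinear and preserves real-rootedness. We use three results of [15], for independent uniform $\pi_i$.

- With positive probability, the largest eigenvalue of $\sum_i\pi_i\Pi\pi_i^\top$ is at most the largest root of its expected characteristic polynomial (Theorem 3.4 and Lemma 3.5).
- This expected polynomial is $x\,p^{\boxplus m}(x)$ (Theorem 4.1, iterated).
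- For real-rooted $p_1,p_2$ of equal degree, $\mathcal K_{p_1\boxplus p_2}(u)\le\mathcal K_{p_1}(u)+\mathcal K_{p_2}(u)-1/u$ (Theorem 2.7).

We may assume that the rank equals $\theta(N-1)>0$. Take $x=1+\sqrt{m\theta}$ and $u=\mathcal G_p(x)=\frac{x-1+\theta}{x(x-1)}$. The largest root is at most
$$x+(m-1)\Big(x-\frac1u\Big)\le x+\frac{m\theta x}{x-1}=x^2.\qquad∎$$

### B.2 Averaging Over Large Cells

**Lemma B.3.** *Let $F$ be spectrally 1-smooth on $n$ nodes, and let $P$ be equitable for $(A,f)$, where $A\in\mathcal S_n$. If every cell has at least $M(1+\|A\|_{\rm HS}^2)$ nodes, with $M\ge2$, then*
$$|F(A,f)-F(PAP,f)|\le C/\log M.$$

*Proof.* By (S1) we may assume $M\ge16$. Put $H=A-PAP=(I-P)A(I-P)$. Obtain $H'$ from $H$ by setting to zero all eigenvalues of modulus at most $M^{-1/4}$. Then $\operatorname{rank}H'\le M^{1/2}\|A\|_{\rm HS}^2$.

Restrict the vectors in the range of $H'$ to a cell of size $N$. They form a subspace orthogonal to $\mathbf 1$, of dimension at most $M^{-1/2}(N-1)$. Let $\Pi$ project onto the direct sum of these subspaces over all cells. This sum contains the range of $H'$, so $-\Pi\preceq H'\preceq\Pi$.

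Apply Lemma B.2 in each cell with $m=\lfloor M^{1/4}\rfloor$, and put $\lambda=(1+M^{-1/8})^{-2}$. We obtain cell-preserving permutations $\pi_i$ such that
$$H(t)=\lambda\sum_it_i\pi_iH'\pi_i^\top\quad\text{satisfies}\quad\|H(t)\|\le\max_i|t_i|\quad(t\in\mathbb R^m).$$
The matrices $PAP$ and $H(t)$ act on orthogonal subspaces. Hence $g(t)=F(PAP+H(t),f)$ is defined on $[0,1]^m$ and satisfies the hypotheses of Lemma B.1.

Each $\pi_i$ fixes $PAP$ and $f$, so every $g(e_i)$ equals $F(PAP+\lambda H',f)$. Finally, $\|H-\lambda H'\|\le3M^{-1/8}$. The total error is at most $5/\lfloor\log_2m\rfloor+3M^{-1/8}$. ∎

Taking $P=J_n$ and $M=\Delta/2$ proves the upper bound of Theorem 5.3.

## C Truncating the Depth

### C.1 A Quadratic Bound for Arbitrary Partitions

Let $F$ be size-consistent and spectrally 1-smooth. Applying Lemma B.3 to arbitrarily large blow-ups gives
$$F(A,f)=F(PAP,f)\qquad\text{whenever }P\text{ is equitable}.\tag{1}$$

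We extend $F$ to self-adjoint contractions on finite probability spaces with rational weights, by splitting all points into atoms of a common mass. Any two such splittings have isomorphic blow-ups, so the extension is well defined. Smoothness and (1) carry over. If $U$ is the pullback isometry of a measure-preserving map between two such spaces, then $UU^*$ is the partition into fibers, and
$$F(UAU^*,Uf)=F(A,f).\tag{2}$$

**Lemma C.1.** *For such $F$, every self-adjoint contraction $A$, and every partition $P$ with $Pf=f$,*
$$|F(A,f)-F(PAP,f)|\le\tfrac12\|(I-P)AP\|^2.$$

*Proof.* Put $Q=I-P$ and $\kappa=\|QAP\|$. Write $A=B+T+H$, where $B=PAP$, $T=QAP+PAQ$ and $H=QAQ$.

Form a new probability space by choosing a cell according to its mass, and then $m$ independent points in that cell. Let $U_i$ be the pullback along coordinate $i$. Then $U_iP=U_1P$, and $U_i^*U_j=P$ for $i\ne j$. In particular, $U_if=U_1f$, and the ranges of $U_1P,U_1Q,\dots,U_mQ$ are mutually orthogonal. Set
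$$Y=U_1BU_1^*+\sum_jU_jHU_j^*,\qquad T_i=U_iTU_i^*.$$
Both $Y$ and
$$Y+T_i=U_iAU_i^*+\sum_{j\ne i}U_jHU_j^*$$
are orthogonal direct sums of contractions. The partition $U_1PU_1^*$ is equitable for $Y$, and $U_iU_i^*$ is equitable for $Y+T_i$. By (1) and (2),
$$F(Y)=F(B),\qquad F(Y+T_i)=F(A)\quad\text{for every }i.$$

Orthogonality gives $\|\sum_ia_iT_i\|=\kappa(\sum_ia_i^2)^{1/2}$. Let $\bar T=\frac1m\sum_iT_i$. Applying (S2) to $Y+T_i$ with uniform $i$ yields $|F(A)-F(Y+\bar T)|\le\kappa^2/2$. By (S1), $|F(Y+\bar T)-F(B)|\le\kappa/\sqrt m$. Let $m\to\infty$. ∎

### C.2 Chains of Partitions

An *$\eta$-chain of length $L$* for $(A,f)$ is a sequence of successively finer partitions $P_0,\dots,P_{L-1}$ such that
$$\|f-P_0f\|_2\le\eta,\qquad\|(I-P_{j+1})AP_j\|\le\eta\quad(0\le j\le L-2).$$

**Lemma C.2.** *Let $F$ be spectrally 1-smooth, and let $(A,f)$ be a graph-signal with an $\eta$-chain of length $L$.*

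1. *If $F$ is size-consistent, then*
$$|F(A,f)-F(P_{L-1}AP_{L-1},P_0f)|\le\frac{20}{L^2}+9L\eta.$$
2. *If $L=2^k$ with $k\ge1$, and all cells have at least $M(1+\|A\|_{\rm HS}^2)$ nodes with $M\ge2$, then*
$$\Big|F(A,f)-\frac1L\sum_{j<L}F(P_jAP_j,P_0f)\Big|\le\frac5k+\frac C{\log M}+9L\eta.$$

*Proof.* Put $P_{-1}=0$, $P_L=I$ and $D_j=P_j-P_{j-1}$ for $0\le j\le L$. We decompose matrices into blocks $D_iAD_j$. The part of $A$ below the first subdiagonal is $\sum_{j\le L-2}(I-P_{j+1})AD_j$, which has norm at most $L\eta$.

Let $A'$ be the block tridiagonal part of $A$, divided by $1+2L\eta$. Then $A'\in\mathcal S_n$ and $\|A-A'\|\le4L\eta$. In both parts, the term $9L\eta$ pays for replacing $f$ by $P_0f$, and for passing between $A$ and $A'$ twice.

*Part 1.* We may now assume that $A\in\mathcal S_n$ is block tridiagonal and $f=P_0f$. Put $B=P_{L-1}AP_{L-1}$ and $\theta=2/L$. Choose angles $0=\theta_0<\dots<\theta_L=\pi/2$ with increments at most $\theta$ and rational cosines $c_j$. Define
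$$S=\sum_jc_jD_j=\sum_{j<L}(c_j-c_{j+1})P_j,\qquad\Sigma=\sum_j\sin\theta_j\,D_j.$$
The matrix $S$ is rational, symmetric and doubly stochastic. Give the pair $(x,y)$ mass $S_{xy}/n$, discarding null pairs. Let $U,V$ be the pullbacks along the two coordinates. Then $U^*V=S$. Also $Uf=Vf$, since both coordinates lie in the same cell of $P_0$.

We have $(V-US)^*(V-US)=\Sigma^2$. Polar decomposition gives a partial isometry $W$ with
$$V=US+W\Sigma,\qquad U^*W=0,\qquad W^*V=\Sigma.$$
Consider the contraction $Z=UAU^*+WBW^*$. The partition $UU^*$ is equitable for $Z$, so $F(Z,Uf)=F(A,f)$. Apply Lemma C.1 to $Z$ and the other partition $VV^*$. Together with (2), it gives
$$|F(A,f)-F(V^*ZV,f)|\le\tfrac12\|(I-VV^*)ZV\|^2\le\tfrac12\|ZV-VB\|^2.$$
Now
$$ZV-VB=U(AS-SB)+W(B\Sigma-\Sigma B).$$
Both matrices in parentheses are supported on the two block diagonals next to the main one, and their blocks have norm at most $\theta$. For the block $(L,L-1)$ this uses $c_{L-1}\le\theta$. The norm of a single block diagonal is the largest norm of its blocks. Hence $\|ZV-VB\|^2\le(2\theta)^2+(2\theta)^2$.

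Since $c_L=0$, we have $V^*ZV=SBS+\Sigma B\Sigma$. Its block $(i,j)$ is $\cos(\theta_i-\theta_j)D_iBD_j$, so $\|V^*ZV-B\|\le\theta^2$. Altogether, $|F(A,f)-F(B,f)|\le5\theta^2=20/L^2$.

*Part 2.* For $0\le j<L$, let $T_j=D_{j+1}A'D_j+D_jA'D_{j+1}$. For $t\in\{0,2\}^L$, the matrix $A'-\sum_jt_jT_j$ is a conjugate of $A'$ by an orthogonal matrix $\sum_j\pm D_j$. By convexity, it is a contraction for all $t\in[0,2]^L$. Comparing $t=\mathbf 1+u$ with $t=\mathbf 1-u$ gives $\|\sum_ju_jT_j\|\le\max_j|u_j|$.

Lemma B.1 therefore applies to $g(t)=F(A'-\sum_jt_jT_j,P_0f)$, and gives
$$\Big|F(A',P_0f)-\frac1L\sum_{j<L}F(A'-T_j,P_0f)\Big|\le\frac5k.$$
The matrix $A'-T_j$ is within $4L\eta$ of $A_j=P_jAP_j+(I-P_j)A(I-P_j)$. The partition $P_j$ is equitable for $(A_j,P_0f)$. Moreover, $A_j\in\mathcal S_n$ and $\|A_j\|_{\rm HS}\le\|A\|_{\rm HS}$. Lemma B.3 completes the proof. ∎

## D Approximation of Smooth Models by MPNNs

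### D.1 Constructing Chains From DIDMs

For two pairs on the same number of nodes, let $\operatorname{dist}$ be the minimum over relabelings of $\|A-A'\|+\|f-f'\|_2$. Spectrally 1-smooth models are 1-Lipschitz for $\operatorname{dist}$. For a pair $R$ on $N\le n$ nodes, let $R^{[n]}$ be its blow-up by $\lfloor n/N\rfloor$, padded to $n$ nodes with isolated nodes of signal zero.

A pair that is constant on the cells of a partition is described by its *step data*: the cell proportions, the values of $nA_{xy}$, and the values of $f$. We use the following observation.

**(∗)** For a fixed number of cells and bounded step data, two $n$-node pairs with close step data are close in $\operatorname{dist}$, uniformly in $n$.

To see this, align the cells outside a small fraction of the nodes, and bound the spectral norm by $\|\cdot\|_{\rm HS}$. Padding counts as one more cell, possibly empty.

**Lemma D.1.** *Let $G_i=(A_i,f_i)$ be graph-signals on $n_i\to\infty$ nodes such that $\Gamma_L(G_i)$ converges, and let $\eta>0$. For large $i$, there are $\eta$-chains $P^i_0,\dots,P^i_{L-1}$ for $G_i$ with the following properties.*

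1. *Every cell has at least $\alpha n_i$ nodes, where $\alpha>0$ is independent of $i$.*
2. *For each $j<L$ and $\varepsilon>0$, there is a fixed graph-signal $R$ such that, for all large $i$,*
$$\operatorname{dist}\big((P^i_jA_iP^i_j,P^i_0f_i),R^{[n_i]}\big)\le\varepsilon.$$

*Proof.* Let $\nu$ be the limit and $\nu_j$ its marginal on $\mathcal H^j$. Write points of $\mathcal H^L$ as $\tau=(\tau_0,\dots,\tau_L)$. For $j<L$ and continuous $\phi\ge0$ on $\mathcal H^j$, symmetry and the row sum bound give
$$\langle\mathbf 1,A_i(\phi\circ\gamma_j)\rangle\le\langle\mathbf 1,\phi\circ\gamma_j\rangle.$$
Pass to the limit, and then let $\phi$ decrease to the indicator of a closed set $E$. This gives $\int\tau_{j+1}(E)\,d\nu\le\nu_j(E)$.

Call a Borel set $E\subset\mathcal H^j$ a *continuity set* if $\nu_j(\partial E)=0$. For such a set, $\tau_{j+1}(\partial E)=0$ almost surely. Hence the bounded Borel function $a_E(\tau)=\tau_{j+1}(E)$ is continuous $\nu$-almost everywhere. On $G_i$ we have
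$$A_i(\mathbf 1_E\circ\gamma_j)=a_E\circ\gamma_{j+1}.$$

The continuity sets form an algebra that generates the Borel sets. Their step functions are therefore dense in $L^2(\nu_j)$. Choose a finite partition $\mathcal Q_0$ of $\mathcal H^0$ into continuity sets, such that $\tau_0$ is at $L^2$ distance less than $\eta$ from a $\mathcal Q_0$-step function. Given $\mathcal Q_j$, with $j\le L-2$, choose a finite partition $\mathcal Q_{j+1}$ of $\mathcal H^{j+1}$ into continuity sets that refines its pullback, and $\mathcal Q_{j+1}$-step functions $u_E$, such that
$$\sum_{E\in\mathcal Q_j}\frac{\|a_E-u_E\|_{L^2(\nu)}^2}{\nu_j(E)}<\eta^2.\tag{3}$$
At each stage, merge every null cell into a cell of positive measure with the same parent.

Let $P_j^i$ be the pullback of $\mathcal Q_j$ by $\gamma_j$. Integrals of bounded, almost everywhere continuous functions converge under weak convergence. So the cell proportions have positive limits, which proves property 1. Likewise, for large $i$, we have $\|f_i-P_0^if_i\|_2\le\eta$, and (3) holds with $\Gamma_L(G_i)$ in place of $\nu$. Its left side then bounds $\|(I-P^i_{j+1})A_iP^i_j\|_{\rm HS}^2$, so we have an $\eta$-chain.

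For $E,E'\in\mathcal Q_j$ and $j<L$, the integrals $\int\mathbf 1_Ea_{E'}\,d\Gamma_L(G_i)$ converge, as do the cell averages of $f_i$. Hence the step data of $(P^i_jA_iP^i_j,P^i_0f_i)$ converge. Take $R$ to be a sufficiently late term of this sequence and apply (∗). ∎

### D.2 Proof of Theorem 5.1, Part 1

We claim that there is $\delta>0$ such that all size-consistent spectrally 1-smooth $F$ satisfy
$$\rho_L(\Gamma_L(G),\Gamma_L(G'))\le\delta\quad\Longrightarrow\quad|F(G)-F(G')|\le41/L^2.\tag{4}$$

Otherwise there are counterexamples $F_i,G_i,G_i'$ for $\delta=1/i$. By blowing up, we may assume that $G_i$ and $G_i'$ have the same size $n_i\to\infty$. By (F1), we may assume that their DIDMs of order $L$ converge to a common limit.

Apply Lemma D.1 to the interleaved sequence $G_1,G_1',G_2,G_2',\dots$. By property 2, the quotients of $G_i$ and $G_i'$ at level $L-1$ are at distance tending to zero. Lemma C.2(1) gives
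$$\limsup_i|F_i(G_i)-F_i(G_i')|\le40/L^2+18L\eta.$$
For small $\eta$ this is a contradiction, which proves (4).

Now define on $\mathcal P(\mathcal H^L)$
$$\widetilde F(\nu)=\min\Big\{1,\ \inf_G\Big[F(G)+\frac2\delta\rho_L(\nu,\Gamma_L(G))\Big]\Big\}.$$
This function is $(2/\delta)$-Lipschitz and takes values in $[-1,1]$. By (4) and $|F|\le1$, we have $|\widetilde F(\Gamma_L(G))-F(G)|\le41/L^2$. By the Arzelà–Ascoli theorem and (F2), one finite set $\mathcal N_L$ of MPNNs approximates all such functions within $1/L^2$. This proves part 1 with error $42/L^2$. ∎

### D.3 Proof of Theorem 5.1, Part 2

Suppose that no $w_L$ works for this set $\mathcal N_L$. Then there are spectrally 1-smooth models $F_i$ on $n_i$ nodes with the following property: each $\Theta\in\mathcal N_L$ differs from $F_i$ by more than $50/L^2$ on some graph-signal with $w\le1/i$. In particular, $n_i\ge i$.

By the Arzelà–Ascoli theorem and a diagonal argument, we may assume that
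$$F_\infty(R)=\lim_iF_i(R^{[n_i]})$$
exists for every $N$ and every pair $R=(A,f)$ with $A\in\mathcal S_N$. The map $R\mapsto R^{[n]}$ is linear, respects relabelings, and increases neither $\|A\|$ nor $\|f\|_2$. So $F_\infty$ is a spectrally 1-smooth model.

By (∗), $\operatorname{dist}((R^{(s)})^{[n]},R^{[n]})\to0$ as $n\to\infty$, so $F_\infty$ is size-consistent. Also $\operatorname{dist}((R^{[n]})^{(N)},R^{(n)})\to0$, so $F_\infty(R^{[n]})\to F_\infty(R)$. Thus $E_i=(F_i-F_\infty)/2$ is spectrally 1-smooth on $n_i$ nodes, and
$$E_i(R^{[n_i]})\to0\qquad\text{for every fixed }R.\tag{5}$$

By part 1, some $\Theta\in\mathcal N_L$ is within $42/L^2$ of $F_\infty$. Hence there are graph-signals $G_i$ on $n_i$ nodes with $w(G_i)\le1/i$ and $|E_i(G_i)|\ge4/L^2$.

Fix $k>5L^2$, and pass to a subsequence along which $\Gamma_{2^k}(G_i)$ converges. Take the $\eta$-chains of length $2^k$ from Lemma D.1. Lemma C.2(2) applies to $E_i$ with $M=\alpha/w(G_i)\to\infty$. By (5) and property 2 of Lemma D.1, the value of $E_i$ on each of the $2^k$ quotients tends to zero. Therefore
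$$\limsup_i|E_i(G_i)|\le5/k+9\cdot2^k\eta.$$
For small $\eta$ this is less than $4/L^2$, a contradiction. ∎

## E MPNNs Are Limits of Smooth Models

### E.1 Smooth Extension of Tree Densities

Let $T$ be a finite tree with root $o$ and a monomial $q_v$ in $d$ variables at each vertex $v$. Write $u\prec v$ if $u$ is a child of $v$. With products taken nodewise, define
$$a_v=q_v(f)\prod_{u\prec v}Aa_u,\qquad t_T(A,f)=\langle\mathbf 1,a_o\rangle.$$
The *tree density* $t_T$ is bounded by $1$ on graph-signals, but need not be bounded on $\mathcal S_n$ uniformly in $n$. We repair this by clipping its forward and backward passes.

**Lemma E.1.** *There is a size-consistent model on the sets $\mathcal S_n$ that equals $t_T$ on graph-signals, is bounded and Lipschitz in $(A,f)$, and has a Lipschitz derivative in $A$. All constants refer to $\|A\|$ and $\|f\|_2$, and are independent of $n$.*

*Proof.* Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(x)=x$ on $[-1,1]$. Let $z=(h_v,b_v)_{v\ne o}$ range over a Hilbert direct sum of copies of $\mathbb R^n$, and put $b_o=\mathbf 1$. Define
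$$U(z,A,f)=\sum_v\Big\langle\mathbf 1,\ q_v(f)\chi(b_v)\prod_{u\prec v}\chi(Ah_u)\Big\rangle,\qquad\mathcal L=\lambda U-\sum_{v\ne o}\langle b_v,h_v\rangle.$$
The function $U$ is the node average of a fixed function of $(f,b,Ah)$ that is bounded together with its first two derivatives. Hence $\nabla_zU$ is bounded, and is Lipschitz in $z$. For $\|z\|\le1$, the derivative of $U$ in $(z,A)$ is bounded and jointly Lipschitz in $(z,A,f)$. None of these constants depends on $n$.

Let $W$ exchange each $h_v$ with $b_v$. The critical points of $\mathcal L$ in $z$ are the fixed points of $z\mapsto\lambda W\nabla_zU$. For a small $\lambda\in(0,1)$, independent of $n$, this map is a $\frac12$-contraction with values in the unit ball. Its unique fixed point $z^*(A,f)$ is therefore Lipschitz in $(A,f)$. Set
$$F(A,f)=\lambda^{-|T|}\mathcal L(z^*(A,f),A,f),$$
where $|T|$ is the number of vertices.

This function is bounded and Lipschitz. Since $\nabla_z\mathcal L(z^*)=0$ and $z^*$ is Lipschitz, Taylor expansion shows that its derivative in $A$ is $\lambda^{-|T|}\partial_A\mathcal L(z^*,A,f)$, which is Lipschitz. Uniqueness of $z^*$ gives invariance under relabelings and blow-ups.

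For $A\in\mathcal B_n$, solve
$$h_v=\lambda q_v(f)\prod_{u\prec v}Ah_u,\qquad b_u=\lambda A\Big(q_v(f)\,b_v\prod_{u'\prec v,\ u'\ne u}Ah_{u'}\Big)\quad(u\prec v),$$
first from the leaves upward and then from the root downward. All entries of $h_u$, $Ah_u$ and $b_u$, for $u\ne o$, have modulus at most $\lambda$. The clipping is thus inactive, and these are the critical point equations. At this point, the term of $\lambda U$ indexed by $v\ne o$ cancels $\langle b_v,h_v\rangle$. The root term equals $\lambda^{|T|}t_T(A,f)$. ∎

### E.2 Proof of Theorem 5.2

One direction follows from Theorem 5.1(1). For the other, it suffices to approximate one MPNN, of depth $L$, by smooth models.

Let $\mathcal T_0$ be the monomials on $\mathcal H^0$. Let $\mathcal T_{j+1}$ consist of all finite products of members of $\mathcal T_j$ and of functions $\tau\mapsto\int a\,d\tau_{j+1}$ with $a\in\mathcal T_j$. By induction and the Stone–Weierstrass theorem, $\mathcal T_j$ spans a dense subalgebra of $C(\mathcal H^j)$. Hence the maps $\nu\mapsto\int a\,d\nu$, for $a\in\mathcal T_L$, separate points of $\mathcal P(\mathcal H^L)$. Polynomials in them are therefore dense in $C(\mathcal P(\mathcal H^L))$.

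At $\nu=\Gamma_L(G)$, each of these maps is a tree density: integration adds a new root, and multiplication glues roots. By (F2), the MPNN is a uniform limit of polynomials in tree densities. Replacing each density by its extension from Lemma E.1 turns such a polynomial into a size-consistent spectrally smooth model. ∎

## F Lower Bounds

### F.1 Sharpness in the Size and the Degree

For $p\ge2$, let $|X|_p=(\frac1n\operatorname{tr}|X|^p)^{1/p}$, so that $|X|_p\le\|X\|$. By [3],
$$|X+Y|_p^2+|X-Y|_p^2\le2|X|_p^2+2(p-1)|Y|_p^2.$$
The convex function $t\mapsto|X+tY|_p^2$ thus becomes concave after subtracting $(p-1)t^2|Y|_p^2$. Its first-order Taylor remainder at $t=1$ lies in $[0,(p-1)|Y|_p^2]$. It follows that
$$F_p(A)=\frac{|A-J_n|_p^2}{2p}$$
is spectrally 1-smooth, and hence also bofop 1-smooth.

For Theorem 4.1, take the $n$-node blow-ups of $J_2$ and $I_2$, and $p=\log_2n$. The two values of $F_p$ are $0$ and $1/(8\log_2n)$.

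For Theorem 5.3, let $p$ be the least even integer with $2^p\ge2(\Delta+1)$. Let $G$ consist of at least two disjoint cliques on $\Delta+1$ nodes. Let $G'$ be $\Delta$-regular with girth greater than $p$. Taking disjoint copies, we may assume that they have the same size.

For $G$, the matrix $A-J_n$ has eigenvalue $1$ with multiplicity at least $n/(2(\Delta+1))$. Hence $F_p(G)\ge1/(8p)$. In $G'$, at most $2^p\Delta^{p/2}$ closed walks of length $p$ start at each node, as in the $\Delta$-regular tree. Hence $|A'-J_n|_p\le|A'|_p\le2/\sqrt\Delta$, and $F_p(G')\le2/(p\Delta)$. For $\Delta\ge32$, the difference is at least $1/(16p)$. ∎

### F.2 Sharpness in the Depth

Let $G_m$ consist of $2^m$ disjoint $m$-cycles with edge weights $1/2$. In the first feature channel $f_1$, each pattern in $\{\pm1\}^m$ appears on one cycle. The other channels vanish.

Put $N=2L+1$. For $m\ge N$, the color $\gamma_L$ at a uniform node is a fixed function of $2L+1$ independent uniform signs. Therefore $\Gamma_L(G_N)=\Gamma_L(G_{2N})$.

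Fix $\chi,\zeta\in C_c^\infty(\mathbb R)$ such that $\chi\ge0$, $\chi=1$ on $[-\frac12,\frac12]$, $\operatorname{supp}\chi\subset[-\frac34,\frac34]$, and $\zeta=\arccos$ on $[-\frac34,\frac34]$. Consider the size-consistent model
$$F(A,f)=\big\langle f_1,\ \chi(A)\cos(N\zeta(A))f_1\big\rangle.$$
By Duhamel's formula, the $r$-th derivative of $X\mapsto e^{itX}$ on symmetric matrices has norm at most $|t|^r$. Fourier inversion then bounds the first two derivatives of $\chi(A)$ and $\zeta(A)$ by absolute constants. By the chain rule, $F$ is spectrally $CN^2$-smooth.

Averaging over the sign patterns turns $F(G_m)$ into a normalized trace over the eigenvalues $\cos(2\pi j/m)$. Thus
$$F(G_N)-F(G_{2N})=\frac1N\sum_{j=0}^{N-1}\chi\Big(\cos\frac{2\pi j}N\Big)-\frac1{2N}\sum_{j=0}^{2N-1}(-1)^j\chi\Big(\cos\frac{\pi j}N\Big)=\frac1{2N}\sum_{j=0}^{2N-1}\chi\Big(\cos\frac{\pi j}N\Big).$$
This is at least $\lfloor N/3\rfloor/N\ge1/5$.

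Every depth-$L$ MPNN takes the same value on $G_N$ and $G_{2N}$. On one of them, it therefore differs from the spectrally 1-smooth model $F/(CN^2)$ by at least $1/(10CN^2)$. The same holds for their blow-ups to a common size, on which $w$ is arbitrarily small. This proves the sharpness of both parts of Theorem 5.1. ∎
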